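\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dA}[1]{|#1|_{\cA}}

\theoremstyle{remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A Uniformly Conditioned Lyapunov Function for Pseudogradient Methods with Convex Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study iterative methods whose steps enter the sublevel sets of a convex or quasiconvex function $V$ on $\R^n$ with steepness at least $c>0$. The class includes gradient, projected gradient and proximal methods with arbitrarily varying metrics of bounded condition number. We prove that these methods share a Lyapunov function which is globally Lipschitz, is comparable to the distance from the minimizers, and decreases by at least the length of every step. Its constants depend on $n$ and $c$, but not on $V$. It follows that the methods have a finite $\ell^1$ gain from arbitrary errors to path length, and obey a small-gain theorem. We also determine their worst-case overshoot, which is $\exp(c^{-2^{n-2}+o(1)})$ as $c\to0$.
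\end{abstract}

\begin{keyword}
iterative methods\sep pseudogradients\sep converse Lyapunov theorems\sep finite-gain stability\sep overshoot\sep Kurdyka--\L ojasiewicz inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}

Our subject is the iteration
\begin{equation}\label{eq:iter}
y^+=y-\alpha s+e,\qquad y\in\R^n,\quad s\in\Psi(y),
\end{equation}
with gain $\alpha>0$, search directions $\Psi$, and error $e$. The directions are \emph{pseudogradients} \cite{Polyak}: they make an acute angle with the gradient of a surrogate function $V$, whose set of minimizers we call $\cA$. We also treat projected and proximal versions of \eqref{eq:iter}.

Kvaternik \cite{Kv} showed that a strict pseudogradient inequality makes a compact $\cA$ semiglobally, practically, asymptotically stable, and that the inequality survives small errors. That work is motivated by algorithms that operate in a loop with physical systems, where large excursions are unsafe. Its bounds on excursions and on tolerable errors are obtained from sublevel sets, so they deteriorate with the conditioning of $V$. We ask whether this dependence is necessary. When the sublevel sets of $V$ are convex, a better Lyapunov function is always available.

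We establish three results. The first and principal one is a converse Lyapunov theorem with universal constants (Theorem \ref{thm:main}). We call a step \emph{$c$-steep} if its length is at most $1/c$ times the distance to the sublevel set that it reaches. For every quasiconvex $V$ and every $c\in(0,1]$, we construct a function $W$ such that
\begin{align}
\dist(y,\cA)\le W(y)&\le\Lambda\dist(y,\cA),\tag{W1}\label{W1}\\
|W(y)-W(z)|&\le G\|y-z\|,\tag{W2}\label{W2}\\
W(y^+)-W(y)&\le-\|y^+-y\|\quad\text{for every $c$-steep step},\tag{W3}\label{W3}
\end{align}
where $\Lambda$ and $G$ depend only on $n$ and $c$. For a differentiable convex function, this means that the gradient field can be turned through an arbitrarily small angle and rescaled so that, off $\cA$, it becomes a gradient field with norm between two universal positive constants (Corollary \ref{cor:smooth}).

The second result identifies the worst-case excursion (Theorem \ref{thm:lower}). Gradient descent with a small gain never moves away from a minimizer of a smooth convex function. A sequence of $c$-steep steps can increase the distance by a factor whose logarithm has order $c^{-2^{n-2}}$. Our upper bound on $\log\Lambda$ matches this up to logarithmic factors.

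The third result is finite-gain robustness (Theorem \ref{thm:robust}). The distance travelled by \eqref{eq:iter} is at most $\Lambda\dist(y(0),\cA)+(G+1)\sum_t\|e(t)\|$. The errors need not be small, they may increase $V$, and $\cA$ need not be compact.

The closest earlier work concerns error-free path lengths. Manselli and Pucci \cite{MP} bounded the length of steepest descent curves of quasiconvex functions. Their result extends to self-contracted curves \cite{DDDL,ST}, to algorithms with a fixed metric \cite{BD,GBR}, and to $\lambda$-curves with $\lambda<1/n$ \cite{DDD}. For general descent methods, finite length follows from the Kurdyka--\L ojasiewicz (KL) inequality \cite{AMA,ABS}, whose constants depend on $V$ and which fails for some convex functions \cite{BDLM}. Fej\'er arguments allow summable errors, but impose a summability condition on changes of metric \cite{CV}. General converse theorems such as \cite{CLS} give no uniform constants. The essential property here is \eqref{W2}, which an error-free length bound does not supply: restarting such a bound after each error loses a constant factor every time. We are not aware of an earlier theorem giving \eqref{W1}--\eqref{W3}, even for exact gradient steps.

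\paragraph{Notation and Preliminaries}
Throughout, $n\ge2$ and $c\in(0,1]$. The symbol $C_n$ denotes positive constants that depend only on $n$ and may change between occurrences. Unmarked norms are Euclidean, $\bar B_r$ is the closed ball of radius $r$ about the origin, and $\co$ denotes the convex hull. The function $V:\R^n\to\R\cup\{+\infty\}$ has closed, convex sublevel sets and a nonempty set $\cA$ of minimizers. We write
\[
K(y)=\{z:V(z)\le V(y)\},\qquad \dA{y}=\dist(y,\cA).
\]
We use two classical facts about a convex body $Z\subset\R^n$ with centroid $\bar z$. First, $\bar z-\frac1n(u-\bar z)\in Z$ for all $u\in Z$ \cite{BF}. Second, every closed halfspace containing $\bar z$ contains at least the fraction $1/\mathrm e$ of the volume of $Z$ \cite{Gr}.

\section{Steep Steps}

The following definition expresses a uniform pseudogradient condition in terms of sublevel sets alone. It therefore applies to nonsmooth and constrained problems as well.

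\begin{defn}[Steep step]\label{def:steep}
A pair $(y,y^+)$ is a \emph{$c$-steep step} for $V$ if
\[
\dist\big(y,K(y^+)\big)\ge c\,\|y^+-y\|.
\]
If $y^+\ne y$, the \emph{normal} of the step is the unit vector pointing from $y$ to its projection onto $K(y^+)$.
$\diamondsuit$\end{defn}

\begin{rem}
A nonzero $c$-steep step with normal $u$ satisfies $V(y^+)<V(y)$ and
\begin{equation}\label{eq:normal}
u^T(z-y)\ge c\,\|y^+-y\|,\qquad\forall z\in K(y^+).
\end{equation}
The step from $y$ to its projection onto $\cA$ is $1$-steep.
$\diamondsuit$\end{rem}

\section{Optimization Examples Covered by Definition \ref{def:steep}}

In each example we write $d=y^+-y$ and assume $d\ne0$, since zero steps are always steep.

\begin{example}[Line searches]\label{ex:line}
Let $V$ be convex and differentiable, let $\nabla V(y)\neq0$, and suppose that the descent condition of \cite{AMA} holds:
\begin{equation}\label{eq:descent}
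V(y)-V(y^+)\ge c\,\|\nabla V(y)\|\,\|d\|.
\end{equation}
An angle condition together with an Armijo test gives such an inequality. For $z\in K(y^+)$, convexity yields $V(y)-V(y^+)\le\|\nabla V(y)\|\|y-z\|$. Hence the step is $c$-steep.
$\diamondsuit$\end{example}

\begin{example}[Fixed gain, quasiconvex surrogate]\label{ex:fixed}
Let $\nabla V$ be $L$-Lipschitz, and let $d=-\alpha s$, where
\[
\nabla V(y)^Ts\ge\gamma\|\nabla V(y)\|\|s\|,\qquad \|s\|^2\le\beta\,\nabla V(y)^Ts,\qquad \alpha\le1/(L\beta).
\]
The second inequality is the relative growth condition in \cite{Kv}. These conditions give $L\|d\|\le\|\nabla V(y)\|$ and $V(y)-V(y^+)\ge\frac\gamma2\|\nabla V(y)\|\|d\|$. With $h=\dist(y,K(y^+))\le\|d\|$, we also have
\[
V(y)-V(y^+)\le h\|\nabla V(y)\|+\tfrac L2h^2\le\tfrac32h\|\nabla V(y)\|.
\]
Thus the step is $(\gamma/3)$-steep. This covers $s=H\nabla V(y)$ for any symmetric $H$ with $I\preceq H\preceq\kappa I$, taking $\gamma=\kappa^{-1/2}$ and $\beta=\kappa$. It also covers $\|s-\nabla V(y)\|\le r\|\nabla V(y)\|$ for any $r<1$, taking $\gamma=\sqrt{1-r^2}$ and $\beta=2$.
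$\diamondsuit$\end{example}

\begin{example}[Projected and proximal methods]\label{ex:prox}
Let $V=J+R$, where $J$ is convex with an $L$-Lipschitz gradient and $R$ is proper, closed and convex. For instance, $R$ may be the indicator of any nonempty, closed, convex feasible set. Let $\alpha L\le1$, let $M$ be symmetric with $I\preceq M\preceq\kappa I$, and put
\begin{equation}\label{eq:prox}
y^+=\argmin_z\Big\{R(z)+\nabla J(y)^Tz+\tfrac1{2\alpha}(z-y)^TM(z-y)\Big\}.
\end{equation}
The optimality condition, the convexity of $J$ and the descent lemma give
\[
V(z)\ge V(y^+)-\tfrac1\alpha(Md)^T(z-y^+)-\tfrac L2\|d\|^2.
\]
For $z\in K(y^+)$, it follows that $(Md)^T(z-y)\ge\frac12d^TMd\ge\|Md\|\|d\|/(2\sqrt\kappa)$. The step is therefore $c$-steep with $c=1/(2\sqrt\kappa)$. The matrix $M$ may change arbitrarily between steps.
$\diamondsuit$\end{example}

\section{Steep Steps Admit a Uniformly Conditioned Lyapunov Function}

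To obtain a Lipschitz Lyapunov function, we must bound the length of paths that mix steep steps with arbitrary jumps. Lemma \ref{lem:mono} in the appendix does this, with a constant $\Gamma(n,c)\ge1$, for paths that never re-enter a halfspace that an earlier steep step has left. In this section we remove that restriction. Set
\begin{equation}\label{eq:Lambda}
\Lambda=6\,\Gamma(n,c/2)/c.
\end{equation}

\subsection{Paths with Jumps}

A \emph{path} $P$ is a finite sequence of points, each of whose steps is labelled either \emph{steep} or a \emph{jump}. Steps labelled steep must be nonzero and $c$-steep. Jumps are unrestricted. Let $\ell(P)$ be the total length of all steps, and $E(P)$ the total length of the jumps. Subpaths consist of consecutive steps. A point $z\in\R^n$ is a \emph{floor} of $P$ if $V(z)\le V(y)$ for every point $y$ of $P$.

For $\tau\ge1$, we call $P$ \emph{$\tau$-tame} if $\ell(P')\le\tau E(P')$ for every subpath $P'$ whose first point is a floor of $P'$. A single step is $1$-tame, and so is a path consisting only of jumps. Our aim is to find one $\tau$ for which all paths are tame.

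The first lemma is useful because the factor $\Lambda$ in it does not depend on $\tau$.

\begin{lemma}\label{lem:tame}
Let $P$ be a $\tau$-tame path from $a$ to $b$, and write $E=E(P)$.
\begin{enumerate}
\item[(i)] Some point $b'$ of $P$ is a floor of $P$ and satisfies $\|b-b'\|\le\tau E$.
\item[(ii)] If $P$ has a steep step, then one of its normals $u$ satisfies $\ell(P)\le\Lambda\big(u^T(z-a)+2\tau E\big)$ for every floor $z$.
\item[(iii)] Every floor $z$ satisfies $\ell(P)\le\Lambda\big(\|z-a\|+2\tau E\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0=a,x_1,\dots,x_N$ be the points of $P$ at which $V$ is strictly smaller than at all earlier points. Let $P_i$ be the subpath from $x_i$ to the point immediately preceding $x_{i+1}$, or to $b$ if $i=N$. Since $x_i$ is a floor of $P_i$, we have $t_i:=\ell(P_i)\le\tau E(P_i)$. Taking $b'=x_N$ proves (i).

Let $w_i$ be the length of the step arriving at $x_{i+1}$. Let $S$ be the set of $i$ for which this step is steep and $t_i\le cw_i/3$, and denote its normal by $u_i$. By \eqref{eq:normal}, for $i\in S$ and $z\in K(x_{i+1})$,
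\begin{equation}\label{eq:reduced}
u_i^T(z-x_i)\ge cw_i-t_i\ge\tfrac c2(w_i+t_i)\ge\tfrac c2\|x_{i+1}-x_i\|.
\end{equation}
In particular, this holds for $z=x_j$ with $j>i$. For $i\notin S$, either the arriving step is a jump or $t_i+w_i\le4t_i/c$. Hence $\sum_{i\notin S}\|x_{i+1}-x_i\|\le4\tau E/c$. Lemma \ref{lem:mono}, applied to $(x_i)$ with constant $c/2$, gives
\[
\ell(P)\le\sum_{i<N}\|x_{i+1}-x_i\|+2\tau E\le\Lambda(\rho+\tau E),
\]
where $\rho$ is the largest of $0$ and the numbers $u_i^T(x_i-a)+\frac c2\|x_{i+1}-x_i\|$, $i\in S$.

If $\rho>0$, then \eqref{eq:reduced} shows that a maximizing normal satisfies $u^T(z-a)\ge\rho$ for every floor $z$. If $\rho=0$, take the normal $u$ of the first steep step of $P$. That step starts within distance $E$ of $a$, so $u^T(z-a)\ge-E$. In either case $\rho\le u^T(z-a)+\tau E$, which proves (ii). Statement (iii) follows from (ii), or from $\ell(P)=E$ when there is no steep step.
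\end{proof}

\begin{lemma}\label{lem:concat}
A concatenation of at most $2^j$ paths, each $\tau$-tame, is $(2\Lambda)^j\tau$-tame.
\end{lemma}

\begin{proof}
It suffices to treat two paths. Consider a subpath whose first point $x$ is a floor, and split it at the junction into $P_1$ and $P_2$. Then $\ell(P_1)\le\tau E(P_1)$. Lemma \ref{lem:tame}(iii) with $z=x$ gives $\ell(P_2)\le\Lambda(\ell(P_1)+2\tau E(P_2))$. The sum is at most $2\Lambda\tau(E(P_1)+E(P_2))$.
\end{proof}

The loss in Lemma \ref{lem:concat} grows with the number of pieces. We avoid this by finding one linear functional that measures progress on many pieces at once. The next lemma supplies it. Put $\lambda=1/(2n^2)$.

\begin{lemma}\label{lem:centroid}
Let $Z'\subseteq Z$ be convex bodies with $\vol Z'>\frac56\vol Z$, and let $\bar z$ be the centroid of $Z$. Then $(1+\lambda)\bar z-\lambda u\in Z'$ for every $u\in Z$.
\end{lemma}

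\begin{proof}
The point $z'=\bar z-\frac1n(u-\bar z)$ lies in $Z$. The body $(1-\frac1{2n})Z+\frac1{2n}z'$ is therefore contained in $Z$. Its volume is at least $\frac12\vol Z$, and its centroid is $p=(1+\lambda)\bar z-\lambda u$. If $p\notin Z'$, some closed halfspace contains $p$ and misses $Z'$. That halfspace contains at least the fraction $1/(2\mathrm e)>1/6$ of the volume of $Z$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:all}
Every path is $\tau_*$-tame, where $\tau_*$ depends only on $n$ and $c$, and $\log\tau_*\le C_n(\log\Lambda)^3$.
\end{lemma}

\begin{proof}
Set
\[
\delta=\frac{\lambda}{8\Lambda},\qquad j=\Big\lceil\log_2\frac{4\Lambda}{\lambda}\Big\rceil,\qquad \Theta=\frac{6\Lambda}{\lambda}(2\Lambda)^{j+2}.
\]
For a path $P$, let $Z(P)=\co\{\text{normals of steep steps of }P\}+\bar B_\delta$ and $v(P)=\vol Z(P)$. If there are no steep steps, then $v(P)=0$. We prove the following implication for every $v_0>0$:
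\begin{quote}
If all paths with $v\le\frac56v_0$ are $\tau$-tame, then all paths with $v\le v_0$ are $\Theta\tau$-tame.
\end{quote}
This suffices. Indeed, paths with $v<\vol\bar B_\delta$ consist of jumps, and every path has $v\le\vol\bar B_2$. We therefore need the implication at most $C_n\log\Lambda$ times, while $\log\Theta\le C_n(\log\Lambda)^2$.

Passing to a subpath does not increase $v$. It is thus enough to consider a path $P$ with $0<v(P)\le v_0$ whose first point $x$ is a floor, and to show that $\ell\le\Theta\tau E$, where $\ell=\ell(P)$ and $E=E(P)$.

\emph{Cutting the path.} Repeatedly remove the shortest initial subpath with $v>\frac56v(P)$, for as long as one exists. Call the removed subpaths \emph{windows}. The remainder is $\tau$-tame by hypothesis, and so is each window with its last step deleted. By Lemma \ref{lem:concat}, each window is $2\Lambda\tau$-tame.

Number the windows consecutively. In some residue class modulo $2^j$, their total length is at most $2^{-j}\ell$. Call the windows in that class \emph{leading}, and cut $P$ at the start of each of them. This produces subpaths $R_0,R_1,\dots,R_q$, where each $R_i$ with $i\ge1$ begins with a leading window. Each $R_i$ contains at most $2^j$ windows and possibly the remainder. It is therefore $\tau'$-tame, with $\tau'=(2\Lambda)^{j+2}\tau$.

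Write $\ell_i=\ell(R_i)$ and $E_i=E(R_i)$. Since $x$ is a floor, $\ell_0\le\tau'E_0$. This finishes the proof if $q=0$, so suppose $q\ge1$.

\emph{A common linear functional.} Let $\bar z$ be the centroid of $Z(P)$ and put $\omega=(1+\lambda)\bar z$. Then $\|\omega\|\le2$. Fix $i\ge1$. Let $a_i$ be the first point of $R_i$, let $I_i$ be its leading window, and let $z$ be any floor of $R_i$.

By \eqref{eq:normal}, every normal $u'$ in $I_i$ satisfies $u'^T(z-a_i)\ge-\ell(I_i)$. Consequently,
\[
p^T(z-a_i)\ge-\ell(I_i)-\delta\|z-a_i\|,\qquad\forall p\in Z(I_i).
\]
Let $u$ be the normal provided by Lemma \ref{lem:tame}(ii) for $R_i$. Lemma \ref{lem:centroid} shows that $\omega-\lambda u\in Z(I_i)$. Writing $\omega=\lambda u+(\omega-\lambda u)$, we obtain
\begin{equation}\label{eq:progress}
\omega^T(z-a_i)\ge\frac\lambda\Lambda\ell_i-2\lambda\tau'E_i-\ell(I_i)-\delta\|z-a_i\|.
\end{equation}

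\emph{Summation.} For $1\le i<q$, use in \eqref{eq:progress} the floor $z=b_i'$ from Lemma \ref{lem:tame}(i). It satisfies $\|b_i'-a_i\|\le\ell_i$ and $\|b_i'-a_{i+1}\|\le\tau'E_i$. For $i=q$, use $z=x$, which satisfies $\|x-a_q\|\le\ell$. The left sides add up to
\[
\omega^T(x-a_1)+\sum_{1\le i<q}\omega^T(b_i'-a_{i+1})\le2\tau'E.
\]
The right sides add up to at least
\[
\frac\lambda\Lambda(\ell-\tau'E)-2\lambda\tau'E-2^{-j}\ell-2\delta\ell\ \ge\ \frac{\lambda}{2\Lambda}\ell-\tau'E.
\]
Hence $\ell\le6\Lambda\tau'E/\lambda=\Theta\tau E$.
\end{proof}

\begin{rem}
The volume reduction is borrowed from the center-of-gravity method of convex optimization. Cutting a sequence into minimal pieces that reproduce an invariant of the whole is a device familiar from factorization forests \cite{Simon}.
$\diamondsuit$\end{rem}

\subsection{Constructing the Lyapunov Function}

We now take $W$ to be an available storage function in the sense of Willems \cite{Wi}. The correspondence between Lipschitz Lyapunov functions and chains whose jumps are charged by total length also appears in \cite{FP}.

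\begin{theorem}[Uniformly conditioned Lyapunov function]\label{thm:main}
For each $n\ge2$ and $c\in(0,1]$ there are constants $\Lambda$ and $G$, with
\[
\log\Lambda\le C_n\,c^{-2^{n-2}}\log^2(2/c),\qquad\log G\le C_n\,c^{-2^n},
\]
such that the following holds. For every $V:\R^n\to\R\cup\{+\infty\}$ with closed, convex sublevel sets and a nonempty set $\cA$ of minimizers, there is a function $W:\R^n\to[0,\infty)$ satisfying \eqref{W1}--\eqref{W3}.
\end{theorem}

\begin{proof}
Take $\Lambda$ from \eqref{eq:Lambda} and put $G=2\Lambda\tau_*$. Lemmas \ref{lem:mono} and \ref{lem:all} give the stated bounds, since $3\cdot2^{n-2}<2^n$.

Every point of $\cA$ is a floor of every path. By Lemmas \ref{lem:tame}(iii) and \ref{lem:all}, each path $P$ starting at $y$ satisfies $\ell(P)\le\Lambda\dA{y}+GE(P)$. Define
\[
W(y)=\sup\{\ell(P)-GE(P):P\text{ is a path starting at }y\}.
\]
Then $0\le W(y)\le\Lambda\dA{y}$. Prepending a jump from $y$ to $z$ to the paths starting at $z$ gives $W(y)\ge W(z)-G\|y-z\|$, which proves \eqref{W2}. Prepending a steep step gives \eqref{W3}. Finally, applying \eqref{W3} to the step from $y$ to its projection onto $\cA$ gives $W(y)\ge\dA{y}$.
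\end{proof}

\begin{corollary}[Differential form]\label{cor:smooth}
Suppose in addition that $V$ is continuously differentiable and $\nabla V\ne0$ off $\cA$. Let $\Lambda,G$ be the constants of Theorem \ref{thm:main} for $c/4$. There is a function $U$, infinitely differentiable off $\cA$, such that $\dA{y}\le U(y)\le3\Lambda\dA{y}$ and, for $y\notin\cA$,
\[
\|\nabla U(y)\|\le2G+1,\qquad
\nabla V(y)^Ts\ge c\|\nabla V(y)\|\|s\|\ \Longrightarrow\ \nabla U(y)^Ts\ge\|s\|.
\]
In particular, $\|\nabla U\|\ge1$, and the angle between $\nabla U$ and $\nabla V$ is at most $\arcsin c$.
\end{corollary}

\begin{proof}
Let $W$ be given by the theorem for $c/4$, and put $\nu=\nabla V/\|\nabla V\|$. Take $y\notin\cA$ and a unit vector $s$ with $\nu(y)^Ts\ge c/2$. With $h=\dist(y,K(y-ts))\le t$, we have
\[
\tfrac c2t\|\nabla V(y)\|-o(t)\le V(y)-V(y-ts)\le h\|\nabla V(y)\|+o(t).
\]
Thus $(y,y-ts)$ is $(c/4)$-steep for small $t>0$. If $W$ is differentiable at $y$, it follows that $\nabla W(y)^Ts\ge1$.

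Choose a locally finite, smooth partition of unity $(\chi_i)_{i\ge1}$ on $\R^n\setminus\cA$, with compact supports. Let $W_i$ be a mollification of $W$. Choose its radius so small that, at each point of the support of $\chi_i$, the averaging ball avoids $\cA$, the field $\nu$ varies by at most $c/2$ on that ball, and
\[
|W_i-W|\le W/2,\qquad |W_i-W|\,\|\nabla\chi_i\|\le2^{-i-1}.
\]
Put $U=2\sum_i\chi_iW_i$ off $\cA$, and $U=0$ on $\cA$. Then $W\le U\le3W$, and
\[
\nabla U=2\sum_i\chi_i\nabla W_i+2\sum_i(W_i-W)\nabla\chi_i.
\]
The second term has norm at most $1$. The first has norm at most $2G$, and its inner product with any unit $s$ satisfying $\nu(y)^Ts\ge c$ is at least $2$. The angle bound holds because $\nabla U(y)$ lies in the dual of this cone of directions.
\end{proof}

\begin{rem}[Relationship to the KL inequality]
The KL inequality asks for a function $U=\varphi\circ V$, continuous up to $\cA$, with $\|\nabla U\|\ge1$ nearby. The example in \cite{BDLM} shows that a smooth convex function on the plane may admit no such $U$. Corollary \ref{cor:smooth} shows that the obstruction disappears once $\nabla U$ may differ from $\nabla V$ by any fixed positive angle. The resulting bounds are global, two-sided and independent of $V$.
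$\diamondsuit$\end{rem}

\subsection{The Worst-Case Overshoot}

By \eqref{W1} and \eqref{W3}, every sequence of $c$-steep steps satisfies $\dA{y_k}\le\Lambda\dA{y_0}$. We next show that the exponent $2^{n-2}$ in the bound on $\log\Lambda$ is exact. The construction uses many shallow cuts of a curved surface, as does the planar example in \cite{BDLM}.

\begin{theorem}\label{thm:lower}
For each $n\ge2$ and all sufficiently small $c>0$, there is a strongly convex $V$ with a Lipschitz gradient and $\cA=\{0\}$, together with a sequence $y_0,\dots,y_N$ whose steps satisfy \eqref{eq:descent}, such that
\[
\|y_0\|=1,\qquad\log\|y_N\|\ge c^{-2^{n-2}}/C_n.
\]
Consequently, any constants for which the conclusion of Theorem \ref{thm:main} holds satisfy $\min\{\log\Lambda,\log G\}\ge c^{-2^{n-2}}/C_n$.
\end{theorem}

\begin{proof}
Let $d=n-2$ and let $m\ge2$ be even. Put
\[
T_i=m^{2^i-1}\ \ (0\le i\le d),\qquad m_i=T_i/T_{i-1}=mT_{i-1}\ \ (1\le i\le d),\qquad \mu=m^{-2^d},\qquad N=T_d/\mu.
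\]

\emph{A separated sequence.} Let $\sigma_i(k)$ be $0$ if the residue of $k$ modulo $T_i$ is less than $T_i/2$, and $1$ otherwise. Define $\xi(k)\in\R^d$ by
\[
\xi_1(k)=\dist(k,T_1\mathbb Z)+\sum_{i=1}^d2^{-i}\sigma_i(k),\qquad
\xi_i(k)=\frac{\dist(k,T_i\mathbb Z)}{T_{i-1}}\quad(i\ge2).
\]
For $d=0$ this vector is empty. We have $0\le\xi_i\le m_i$ and $|\xi_i(k+1)-\xi_i(k)|\le2m/m_i$.

If $j\not\equiv k\pmod{T_d}$, then $\|\xi(j)-\xi(k)\|\ge2^{-d}$. To see this, suppose first that $\sigma(j)\ne\sigma(k)$. Then $\xi_1(j)$ and $\xi_1(k)$ are distinct multiples of $2^{-d}$. If $\sigma(j)=\sigma(k)$, take the least $i$ with $j\not\equiv k\pmod{T_i}$. Then $\xi_i(j)-\xi_i(k)$ is a nonzero integer.

\emph{Lifting to paraboloids.} For $0\le k\le N$, define vectors in $\R^{d+1}$ by
\begin{align*}
x_k&=\mu\big(m_1\xi_1(k),\dots,m_d\xi_d(k),\ \|\xi(k)\|^2+k/T_d\big),\\
v_k&=\big(-2\xi_1(k)/m_1,\dots,-2\xi_d(k)/m_d,\ 1\big).
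\end{align*}
Since $\mu m_i^2\le1$, we have $\|x_k\|,\|v_k\|\le C_n$ and $\|x_{k+1}-x_k\|\le C_nm\mu$. For $j>k$,
\[
v_k^T(x_j-x_k)=\mu\big(\|\xi(j)-\xi(k)\|^2+(j-k)/T_d\big)\ge4^{-d}\mu.
\]

\emph{Adding radial growth.} Let $r=1+m\mu\le2$, and set
\[
y_k=r^k(x_k,1)\in\R^n,\qquad \nu_k=(v_k,\,-v_k^Tx_k-4^{-d}\mu),\qquad h_k=4^{-d}\mu r^k.
\]
Then $\nu_k^Ty_k=-h_k$, and $\nu_k^Ty_j\ge0$ for $j>k$. Also, $1\le\|\nu_k\|\le C_n$ and $\|y_{k+1}-y_k\|\le C_nmh_k$. Finally, $\|y_0\|=1$ and
\[
\|y_N\|\ge r^N\ge2^{m\mu N}=2^{m^{2^d}}.
\]

\emph{The function.} For $\varepsilon>0$, let
\[
V(y)=\sum_{k<N}\varepsilon^k\min\{\nu_k^Ty,0\}^2+\varepsilon^N\|y\|^2.
\]
This function is strongly convex, has a Lipschitz gradient, and is minimized at $0$. At $y_k$, the terms with index below $k$ vanish together with their gradients. Therefore, as $\varepsilon\to0$,
\[
\frac{V(y_k)-V(y_{k+1})}{\|\nabla V(y_k)\|\,\|y_{k+1}-y_k\|}\longrightarrow\frac{h_k}{2\|\nu_k\|\,\|y_{k+1}-y_k\|}\ge\frac1{C_nm}.
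\]
Take the largest even $m$ for which the right side is at least $2c$, and then take $\varepsilon$ small. This gives \eqref{eq:descent} and the claimed growth. The last assertion follows from Example \ref{ex:line} and $\|y_N\|\le W(y_N)\le W(y_0)\le\min\{\Lambda,G\}$.
\end{proof}

\section{Steepness Implies Finite-Gain Robustness}

We now allow an arbitrary error after each steep step. In \eqref{eq:iter}, the nominal update $\hat y$ below is $y-\alpha s$.

\begin{theorem}\label{thm:robust}
Let $V$, $\Lambda$ and $G$ be as in Theorem \ref{thm:main}. Suppose that $y(t+1)=\hat y(t)+e(t)$, where each $(y(t),\hat y(t))$ is $c$-steep.
\begin{enumerate}
\item[(i)] \emph{Finite gain.} For every $T$,
\[
\dA{y(T)}+\sum_{t<T}\|\hat y(t)-y(t)\|\le\Lambda\dA{y(0)}+G\sum_{t<T}\|e(t)\|.
\]
In particular, summable errors produce a convergent sequence of finite length.
\item[(ii)] \emph{Persistent errors.} Suppose that $\|e(t)\|\le a$, and that $\|\hat y(t)-y(t)\|\ge2Ga$ whenever $\dA{y(t)}>\epsilon$. Then
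\[
\dA{y(t)}\le\max\big\{\Lambda\dA{y(0)}-Gat,\ \Lambda\epsilon+Ga\big\}.
\]
\item[(iii)] \emph{Small gain.} Suppose that $\sum_{t<T}\|e(t)\|\le b+\gamma\sum_{t<T}\|y(t+1)-y(t)\|$ for all $T$, with $\gamma(G+1)\le\frac12$. Then
\[
\sum_{t\ge0}\|y(t+1)-y(t)\|\le2\Lambda\dA{y(0)}+2(G+1)b.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Properties \eqref{W2} and \eqref{W3} give
\[
W(y(t+1))\le W(y(t))-\|\hat y(t)-y(t)\|+G\|e(t)\|.
\]
Summing and using \eqref{W1} proves (i). Under the hypotheses of (ii), the same inequality gives $W(y(t+1))\le\max\{W(y(t))-Ga,\Lambda\epsilon+Ga\}$, and the claim follows by induction. For (iii), let $\ell_T$ be the length of the first $T$ steps. Part (i) gives $\ell_T\le\Lambda\dA{y(0)}+(G+1)(b+\gamma\ell_T)$, and we rearrange.
\end{proof}

\begin{example}[Optimization in feedback with a plant]
Consider a plant $x^+=f(x,y)$ with an $L_1$-Lipschitz steady-state map $\pi$, such that $\|f(x,y)-\pi(y)\|\le q\|x-\pi(y)\|$ for some $q<1$. Run \eqref{eq:prox} with a fixed gain and arbitrarily varying $M$. Replace $\nabla J(y)$ by a measurement whose error is at most $L_2\zeta$, where $\zeta=\|x-\pi(y)\|$.

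Since $M\succeq I$, the resulting update error satisfies $\|e\|\le\alpha L_2\zeta$. Moreover, $\zeta^+\le q\zeta+L_1\|y^+-y\|$. The error bound in Theorem \ref{thm:robust}(iii) therefore holds with
\[
b=\frac{\alpha L_2\zeta(0)}{1-q},\qquad\gamma=\frac{\alpha L_1L_2}{1-q}.
\]
If $\alpha L\le1$ and $2\alpha L_1L_2(G+1)\le1-q$, then $y(t)$ converges with finite length from every initial condition, and $\zeta(t)\to0$. The limit lies in $\cA$, because $\nabla J(\hat y)-\nabla J(y)-M(\hat y-y)/\alpha$ belongs to $\partial V(\hat y)$ and tends to zero. Thus one gain gives global stability and exact convergence, with no strong convexity or compactness assumption.
$\diamondsuit$\end{example}

\section{Conclusions}

A surrogate with convex sublevel sets can be replaced, for all $c$-steep methods at once, by a Lyapunov function whose conditioning depends only on $n$ and $c$. This gives linear bounds on excursions and on the effect of errors. The constants are very large, and Theorem \ref{thm:lower} shows that they must be so for this class.

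Two quantitative questions remain. The exponent of $1/c$ in the optimal $\log G$ is located here only between $2^{n-2}$ and $2^n$. Also, our lower bound uses step sizes that vary along the sequence, and we have not shown that the same overshoot occurs with an arbitrarily small fixed gain.

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\thecorollary}{\Alph{section}.\arabic{corollary}}
\section{Technical Lemmata}

The purpose of this appendix is to prove Lemma \ref{lem:mono}. We regard each point of a path as an affine function of the normal direction. Lemma \ref{lem:slice} lowers the dimension of the set of directions, at the cost of squaring the steepness. Lemma \ref{lem:tower} uses this to count the scales that a path can cross.

\subsection{Slicing}

Let $Q=[-1,1]^d$ with $0\le d<n$, and put $A=320n$. A \emph{stack} on $Q$ consists of affine functions $a_0,\dots,a_{N-1}$, a concave function $g:Q\to\R$ called the \emph{ceiling}, points $p_k\in Q$, and numbers $h_k>0$, such that
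\[
a_k(p_k)+h_k\le g(p_k),\qquad a_k(p_k)+h_k\le a_j(p_k)\quad\text{for all }j>k.
\]
For $L>0$, the stack has \emph{type} $(\theta,L)$ if $\sum h_k\ge\theta L$ and $\sum\|\nabla a_{k+1}-\nabla a_k\|_1\le L$. It \emph{has gap} $D$ if $g(p)-a_k(p)\ge D$ for some $k$ and some $p\in Q$.

A \emph{slice} of $Q$ is a cube $\Sigma=\{p\in Q:p^{(i)}=t\}$, where $p^{(i)}$ is the $i$th coordinate. For a random slice, $i\in\{1,\dots,d\}$ and $t\in[-1,1]$ are independent and uniform.

\begin{lemma}\label{lem:slice}
Let $d\ge1$ and $0<\theta\le1$. Suppose that a stack of type $(\theta,L)$ does not have gap $\theta L/4$. Then on each slice $\Sigma$, the restrictions of $g$ and of a subsequence of the $a_k$ form a possibly empty stack of type $(\theta_\Sigma,L)$, where
\[
0\le\theta_\Sigma\le\theta,\qquad\mathbb E\,\theta_\Sigma\ge\theta^2/A.
\]
\end{lemma}

\begin{proof}
Decrease the $h_k$ so that their sum is $\theta L$, and put $\delta=\theta/5$. Partition the indices into consecutive intervals $I=[r,s)$, where $s$ is the first index after $r$ with $\|p_s-p_r\|_\infty>\delta$, or $s=N$ if there is none. Let $H_I$ and $L_I$ be the sums over $k\in I$ of $h_k$ and of $\|\nabla a_{k+1}-\nabla a_k\|_1$, the latter term being zero for $k=N-1$. Put
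\[
q=p_{s-1},\qquad \psi=\min\{g,a_s,\dots,a_{N-1}\}-a_r,\qquad F_I=\tfrac12H_I-\tfrac54\delta L_I.
\]
The function $\psi$ is concave. Since $\|p_k-q\|_\infty\le2\delta$ for $k\in I$, telescoping at $q$ gives
\begin{equation}\label{eq:psi}
\psi(q)\ge H_I-2\delta L_I\ge2F_I.
\end{equation}
For the last interval, $\psi=g-a_r$, so $F_I<\theta L/8$ by hypothesis. The sum of all the $F_I$ is at least $\theta L/4$. Call an interval \emph{useful} if it is not last and $F_I>0$. Then the sum of $F_I$ over useful intervals is at least $\theta L/8$.

Fix a useful interval. The definition of a stack gives $\psi(p_r)\ge0$. It also gives
\[
\psi(p_s)=(a_s-a_r)(p_s)\ge-L_I\|p_s-q\|_\infty,
\]
because $(a_s-a_r)(q)\ge\psi(q)>0$. Hence some $q'\in\{p_r,p_s\}$ satisfies both $\|q'-q\|_\infty>\delta/2$ and $\psi(q')\ge-L_I\|q'-q\|_\infty$. Let $S_I$ be the segment from $q$ towards $q'$ with length $\delta/4$ in the maximum norm. It covers less than half the distance to $q'$. Concavity and \eqref{eq:psi} therefore give
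\[
\psi\ge\tfrac12(H_I-2\delta L_I)-\tfrac14\delta L_I=F_I\qquad\text{on }S_I.
\]

Given $\Sigma$, retain the useful intervals whose segments meet $\Sigma$. For each, take the function $a_r$, a point of $S_I\cap\Sigma$, and the number $F_I$. These form a stack on $\Sigma$ of type $(\theta_\Sigma,L)$, where $\theta_\Sigma L$ is the sum of the retained $F_I$. Clearly $\theta_\Sigma\le\theta$. Each segment meets a random slice with probability at least $\delta/(8d)$, so $\mathbb E\,\theta_\Sigma\ge\theta^2/(320d)$.
\end{proof}

\begin{corollary}\label{cor:gap}
For $0<\theta\le1$, a stack of type $(\theta,L)$ on a $d$-cube has gap $L(\theta/A)^{2^d}$.
\end{corollary}

\begin{proof}
For $d=0$, telescoping gives gap $\theta L$. For $d\ge1$, either the stack has gap $\theta L/4$, or some slice carries a stack of type $(\theta^2/A,L)$. Induction applies in the second case.
\end{proof}

\subsection{Counting Scales}

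Put $\beta_d(\theta)=(\theta/(2A))^{2^d}$. A \emph{$\theta$-tower} on a $d$-cube is a finite sequence of stacks of types $(\theta,L_i)$, with ceilings $g_i\le0$, such that:
\begin{itemize}
\item each affine function $a$ of stack $i$ satisfies $a\ge-L_i$ and $\|\nabla a\|_1\le L_i$;
\item for $i<j$, we have $L_i\le\beta_d(\theta)L_j$, and $g_i\le a$ for each affine function $a$ of stack $j$.
\end{itemize}

\begin{lemma}\label{lem:tower}
For $0<\theta\le1$, a $\theta$-tower on a $d$-cube has at most $M_d(\theta)$ stacks, where
\[
M_0(\theta)=1,\qquad M_1(\theta)=C_n/\theta,\qquad M_d(\theta)=C_n\theta^{-2^{d-1}}\log(2/\theta)\quad(d\ge2).
\]
\end{lemma}

\begin{proof}
First consider the stacks that have gap $\theta L_i/4$. For each, choose a function $a^i$ and a point $q_i$ realizing this gap. For two such stacks with $i<j$,
\[
a^j(q_j)\le-\theta L_j/4,\qquad a^j(q_i)\ge g_i(q_i)\ge a^i(q_i)\ge-L_i\ge-\theta L_j/8.
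\]
Thus $\|q_i-q_j\|_\infty\ge\theta/8$, and there are at most $(17/\theta)^d$ such stacks. When $d=0$, every stack is of this kind, which proves that case.

Now let $d\ge1$, let $m$ be the number of other stacks, and put $t_0=\theta^2/(2A)$. By Lemma \ref{lem:slice}, there is a single slice $\Sigma$ on which their new parameters satisfy $\sum_i\theta_{i,\Sigma}\ge2mt_0$. For $t\in[t_0,\theta]$, those with $\theta_{i,\Sigma}\ge t$ form a $t$-tower on $\Sigma$, since $\beta_{d-1}(t)\ge\beta_d(\theta)$. By induction,
\[
2mt_0\le\int_0^\theta\#\{i:\theta_{i,\Sigma}\ge t\}\,dt\le mt_0+\int_{t_0}^\theta M_{d-1}(t)\,dt.
\]
The total number of stacks is therefore at most
\[
(17/\theta)^d+\frac1{t_0}\int_{t_0}^\theta M_{d-1}(t)\,dt.
\]
The second term is at most $C_n/\theta$ for $d=1$, at most $C_n\theta^{-2}\log(2/\theta)$ for $d=2$, and at most $C_nt_0^{-2^{d-2}}\log(2/\theta)$ for $d\ge3$. Since $d\le2^{d-1}$, the result follows.
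\end{proof}

\subsection{Paths That Respect Earlier Halfspaces}

\begin{lemma}\label{lem:mono}
There is a constant $\Gamma(n,c)\ge1$, with $\log\Gamma(n,c)\le C_nc^{-2^{n-2}}\log^2(2/c)$, having the following property. Let $y_0,\dots,y_N\in\R^n$ and $w_k=\|y_{k+1}-y_k\|$. Suppose that for each $k$ in a set $S\subseteq\{0,\dots,N-1\}$ there is a unit vector $u_k$ with
\[
u_k^T(y_j-y_k)\ge cw_k,\qquad\forall j>k.
\]
Let $\rho$ be the largest of $0$ and the numbers $u_k^T(y_k-y_0)+cw_k$, $k\in S$. Then
\[
\sum_kw_k\le\Gamma(n,c)\Big(\rho+\sum_{k\notin S}w_k\Big).
\]
\end{lemma}

\begin{proof}
Translate so that $y_0=0$. Put $r_0=\rho+\sum_{k\notin S}w_k$, $R=\max_k\|y_k\|$, and $w[b,e)=\sum_{b\le k<e}w_k$. Every step satisfies
\begin{equation}\label{eq:step}
w_k\le(\|y_k\|+r_0)/c.
\end{equation}
If $r_0=0$, the sequence is therefore constant. Assume $r_0>0$, and put $\theta=c/(24n^{3/2})$.

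\emph{The stack of an interval.} Define $a_k(p)=p^Ty_k-\sqrt n\,r_0$. For $k\in S$ with $w_k>0$, put $p_k=u_k/\|u_k\|_\infty$ and $h_k=cw_k$. Since $1\le\|p_k\|\le\sqrt n$, we have
\[
a_k(p_k)+h_k\le\min\{0,a_{k+1}(p_k),\dots,a_N(p_k)\}.
\]
Each $p_k$ lies on one of the $2n$ facets of $[-1,1]^n$. Given an interval $[b,e)$, choose the facet carrying the largest sum of $h_k$ with $k\in[b,e)$. The corresponding functions form a stack on that facet, with ceiling $\min\{0,a_e,\dots,a_N\}$. Its numbers $h_k$ sum to at least $c(w[b,e)-r_0)/(2n)$. The $\ell^1$ norms of its successive gradient differences sum to at most $\sqrt n\,w[b,e-1)$. Its functions satisfy
\[
a_k\ge-\sqrt n(\|y_k\|+r_0),\qquad\|\nabla a_k\|_1\le\sqrt n\|y_k\|.
\]

\emph{Length in terms of $R$.} Let $\ell=w[0,N)$. If $\ell\ge2r_0$, the stack of $[0,N)$ has type $(\theta,\sqrt n\ell)$. It has no gap larger than $\sqrt n(R+r_0)$. Corollary \ref{cor:gap} gives
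\begin{equation}\label{eq:len}
\ell\le(A/\theta)^{2^{n-1}}(R+r_0).
\end{equation}
This inequality also holds if $\ell<2r_0$.

\emph{Bounding $R$.} Let $B=1/\beta_{n-1}(\theta)\ge6/c$ and $r_i=B^ir_0$. For each $i\ge1$ with $r_i<R$, let $e_i$ be the first index with $\|y_{e_i}\|>r_i$. Let $b_i<e_i$ be the largest index with $w[b_i,e_i)\ge r_i/2$. Then $\|y_{b_i+1}\|>r_i/2$.

If $\|y_{b_i}\|\le r_{i-1}$, then \eqref{eq:step} would give $\|y_{b_i+1}\|\le3r_{i-1}/c\le r_i/2$. Hence $\|y_{b_i}\|>r_{i-1}$, and $b_i\ge e_{i-1}$ for $i\ge2$. The intervals $[b_i,e_i)$ are thus disjoint and ordered.

On $[b_i,e_i)$ we have $\|y_k\|\le r_i$. Together with the maximality of $b_i$, this gives $w[b_i,e_i-1)\le2r_i+r_i/2$. Also, $w[b_i,e_i)-r_0\ge r_i/4$. The stack of this interval therefore has type $(\theta,L_i)$ with $L_i=3\sqrt n\,r_i$, and the stacks that lie on a common facet form a $\theta$-tower. By Lemma \ref{lem:tower}, there are at most $2nM_{n-1}(\theta)$ intervals. Consequently,
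\[
R\le B^{\,2nM_{n-1}(\theta)+1}\,r_0.
\]
Since $\log B\le C_n\log(2/c)$, substitution into \eqref{eq:len} proves the lemma.
\end{proof}

\end{document}
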